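\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\title[The cubic threshold in quantum optimal transport]{The cubic threshold for the triangle inequality in quantum optimal transport with generic cost}
\author{Claude}
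\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49Q22, 81P16. Secondary: 47A63.}
\keywords{quantum optimal transport, generic cost, quantum channels, triangle inequality}

\begin{document}

\begin{abstract}
We determine the costs for which optimal transport by quantum channels obeys a triangle inequality. The quantum $p$-Wasserstein distance of Bunth, Pitrik, Titkos and Virosztek is comparable to a function satisfying the triangle inequality, uniformly in the Hilbert space and the observables, if and only if $2\le p<3$. The exact triangle inequality holds in general only for $p=2$. For a generic cost $f(|x-y|)$, the triangle inequality holds up to a constant if and only if $f(\lambda t)\le\Lambda\lambda^qf(t)$ for all $\lambda\ge1$ and $t>0$, with some $q<3$. In the classical theory every finite $q$ is admissible. The obstruction at the cubic cost occurs already for commuting states and two observables, and it disappears when the transport problem is linearized.
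\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and main result}

The transport problem of Monge and Kantorovich owes much of its reach to the fact that it produces metrics. Two transport plans with a common marginal can be glued, and Minkowski's inequality then shows that the $p$-Wasserstein distance obeys the triangle inequality for every $p\ge1$ \cite{Villani}.

Among the non-commutative versions of the theory are the free Wasserstein distance of Biane and Voiculescu \cite{BV}, the dynamical distance of Carlen and Maas \cite{CM}, and the coupling approaches of Golse, Mouhot and Paul \cite{GMP} and of Friedland, Eckstein, Cole and \.Zyczkowski \cite{FECZ}; see \cite{Beatty} for a survey. Quantum couplings cannot be glued in general, and for the last of these distances the triangle inequality is false \cite{Miller,GJY}.

De Palma and Trevisan \cite{DPT} let quantum channels carry out the transport. For quadratic costs they proved a modified triangle inequality, which contains the self-distance of the intermediate state as an extra term. Positive self-distances cannot be avoided in this framework by any non-zero positive cost operator \cite[Theorem 1.3]{GJY}. They conjectured in \cite{DPT2} that the divergence obtained by subtracting the self-distances obeys the triangle inequality. After partial results of Bunth, Pitrik, Titkos and Virosztek \cite{BPTV-metric,BPTV-p,BPTV-dual}, this was proved by Wirth \cite{Wirth}.

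Non-quadratic costs, and in particular the $p$-Wasserstein distances $D_{\cA,p}$ generated by a finite collection $\cA$ of observables, were introduced in \cite{BPTV-p}. Kantorovich duality for these distances, and for a linear relaxation of the general problem, is the subject of \cite{BPTV-dual}, which is our starting point. The known proofs of triangle inequalities rest on the Hilbert space structure behind the quadratic cost. For $p>2$ even the expression defining the divergence can be negative \cite[Proposition 3]{BPTV-p}. So the basic question about the non-quadratic theory is whether it produces distances at all.

We answer this question for every $p\ge1$. Let $\kappa_p(n)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:kappa}
D_{\cA,p}(\rho_0,\rho_n)\le\kappa_p(n)\sum_{j=1}^nD_{\cA,p}(\rho_{j-1},\rho_j)
\end{equation}
for all separable Hilbert spaces, all finite collections $\cA$ of possibly unbounded observables, and all states $\rho_0,\dots,\rho_n$. The definitions are recalled in Section \ref{sec:notation}.

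\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] If $1\le p\le2$, then $\kappa_p(n)=n^{2/p-1}$.
\item[(ii)] If $2<p<3$, then $1<\kappa_p(n)^p\le\dfrac{C_0}{(p-2)(3-p)^3}$ with an absolute constant $C_0$.
\item[(iii)] If $p\ge3$, then $\kappa_p(n)=\infty$.
\end{enumerate}
\end{theorem}

The infimum of the sums in \eqref{eq:kappa} over all finite chains with given endpoints is the largest minorant of $D_{\cA,p}$ obeying the triangle inequality. The bound in (ii) does not depend on $n$. Therefore \emph{$D_{\cA,p}$ is uniformly comparable to a symmetric function obeying the triangle inequality if and only if $2\le p<3$.} Our examples also show that the modified triangle inequality of \cite{DPT} fails for every $p\neq2$.

The exponent three governs generic costs as well. Call $f:[0,\infty)\to[0,\infty)$ a \emph{cost profile} if it is continuous, non-decreasing, and vanishes exactly at $0$. Let $\cW=\cW_{\cA,f}$ denote the optimal quantum transport cost belonging to the classical cost $\sum_kf(|x_k-y_k|)$.

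\begin{theorem}\label{thm:generic}
For a cost profile $f$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\kappa<\infty$ such that $\cW(\rho,\omega)\le\kappa\,(\cW(\rho,\sigma)+\cW(\sigma,\omega))$ for all separable Hilbert spaces, all $\cA$, and all states.
\item[(b)] There is $\kappa<\infty$ such that
\[
\cW(\rho,\omega)\le\kappa\,\big(\cW(\rho,\sigma)+\cW(\sigma,\omega)+\cW(\rho,\rho)+\cW(\sigma,\sigma)+\cW(\omega,\omega)\big)
\]
for all finite-dimensional Hilbert spaces, all $\cA$, and all mutually commuting states.
\item[(c)] There are $0<q<3$ and $\Lambda<\infty$ such that $f(\lambda t)\le\Lambda\lambda^qf(t)$ for all $\lambda\ge1$ and $t>0$.
\end{enumerate}
\end{theorem}

For probability measures, gluing shows that (a) holds as soon as (c) holds with any finite $q$. The cubic threshold is thus a quantum effect. It comes from using one channel for several incompatible observables: the linear relaxation of \cite{BPTV-dual} obeys the exact triangle inequality for every $p\ge1$ (Proposition \ref{prop:lin}). The upper bound in Theorem \ref{thm:main}(i) is essentially a consequence of \cite{Wirth}. For $p>2$ we know of no earlier result that gives or excludes a uniform inequality \eqref{eq:kappa} for general states.

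Section \ref{sec:upper} proves the upper bounds by estimating the cost of a composition of channels. The cost of order $p$ is the square of a Sobolev seminorm of order $p/2$, and the composite of two plans is a corner of an operator absolute value. This explains the threshold, because $u\mapsto|u|$ is bounded on the scalar space $H^s$, $s\ge0$, exactly for $s<3/2$, by results of Bourdaud and Meyer \cite{BM} and Oswald \cite{Oswald}. We include a proof of the operator version that we need. Iterating the resulting two-step inequality would lose a power of $n$. To avoid this loss we use a Leibniz formula for composite plans and an operator form of an estimate of Lions and Villani for square roots \cite{LV}. Section \ref{sec:examples} contains the examples and the applications to the other transport problems of \cite{BPTV-p,BPTV-dual}.

\subsection{Basic notions, notation}\label{sec:notation}

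All Hilbert spaces are complex and separable, and $\cS(\cH)$ is the set of states on $\cH$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the Schatten norms, and $s_1(X)\ge s_2(X)\ge\dots$ for singular values. The symbol $\lesssim$ means inequality up to an absolute constant.

The set $\cC(\rho,\omega)$ of couplings consists of the states $\Pi$ on $\cH\otimes\cH^*$ with $\tr_{\cH^*}\Pi=\omega$ and $\tr_\cH\Pi=\rho^T$. For a collection $\cA=(A_1,\dots,A_K)$ of self-adjoint operators on $\cH$, with repetitions allowed, put
\[
C_{\cA,f}=\sum_{k=1}^Kf\big(|A_k\otimes I^T-I\otimes A_k^T|\big),\qquad
\cW_{\cA,f}(\rho,\omega)=\inf_{\Pi\in\cC(\rho,\omega)}\tr[\Pi\,C_{\cA,f}]\in[0,\infty].
\]
The expectation is defined term by term through the spectral theorem. For $f(t)=t^p$ one sets $D_{\cA,p}=\cW_{\cA,f}^{1/p}$.

\smallskip
\emph{Displacement measures.} Suppose that the spaces $\cK$ and $\cK'$ carry self-adjoint operators $H$ and $H'$. Direct sums of such spaces carry the direct sums of these operators. For bounded $X:\cK'\to\cK$ and $h\in\R$ let
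\[
X(h)=e^{ihH}Xe^{-ihH'},\qquad\nabla_hX=X(h)-X,\qquad\Delta_hX=X(h)-2X+X(-h).
\]
On Hilbert--Schmidt operators, $X\mapsto X(h)$ is a unitary group $e^{ih\delta}$. Let $\mu_X$ be the spectral measure of $\delta$ at the vector $X$, and put
\[
\cE_f(X)=\int_\R f(|r|)\dd\mu_X(r),\qquad\cE_p(X)=\int_\R|r|^p\dd\mu_X(r).
\]
If $H=\sum_aaE_a$ and $H'=\sum_bbE'_b$, then $\mu_X$ is obtained by placing the mass $\|E_aXE_b'\|_2^2$ at $a-b$ for every pair $a,b$. In general, $\mu_{X^*}$ is the reflection of $\mu_X$, and the measure of a block operator is the sum of the measures of its blocks.

\smallskip
\emph{Plans.} For a countable family $X=(X_a)$ of operators on $\cH$ we set $\|X\|_2^2=\sum_a\|X_a\|_2^2$ and $\mu_X=\sum_a\mu_{X_a}$. The product of two families is $XY=(X_aY_b)_{a,b}$. A family may be regarded as a column $\cH\to\bigoplus_a\cH$ or as a row $\bigoplus_a\cH\to\cH$. If $X$ is a bounded column and $Y$ is a bounded row, then $\|XZY\|_2\le\|X\|\|Z\|_2\|Y\|$ for every family $Z$.

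Identify $\cH\otimes\cH^*$ with the Hilbert--Schmidt class. The couplings of $\rho$ and $\omega$ are then the operators $\Pi=\sum_a|M_a\rangle\rangle\langle\langle M_a|$ with
\[
\sum_aM_a^*M_a=\rho,\qquad\sum_aM_aM_a^*=\omega.
\]
We call such a family $M$ a \emph{plan} from $\rho$ to $\omega$. Its cost is
\[
\tr[\Pi\,C_{\cA,f}]=\sum_k\cE_f^{A_k}(M),
\]
where the superscript indicates the observable carried by $\cH$.

\smallskip
\emph{Three known inequalities.} For Hilbert--Schmidt operators $X$ and $Y$,
\begin{align}
\big\||X|-|Y|\big\|_2&\le\|X-Y\|_2&&\text{if $X,Y$ are self-adjoint \cite{AY},}\label{eq:AY}\\
\|\sqrt X-\sqrt Y\|_4^2&\le\|X-Y\|_2&&\text{if $X,Y\ge0$ \cite{Ando}.}\label{eq:Ando}
\end{align}
If $\rho,\omega$ are states and $\Psi$ is a normal unital completely positive map with $\tr[\omega\Psi(X)]=\tr[\rho X]$ for all bounded $X$, then
\begin{equation}\label{eq:KMS}
\|\omega^{1/4}\Psi(X)\omega^{1/4}\|_2\le\|\rho^{1/4}X\rho^{1/4}\|_2;
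\end{equation}
see, e.g., \cite[Lemma 3.1]{Wirth}.

\section{Triangle inequalities}\label{sec:upper}

Let $\rho_0,\dots,\rho_n\in\cS(\cH)$, write $\xi_j=\sqrt{\rho_j}$, and let $M^j$ be a plan from $\rho_{j-1}$ to $\rho_j$. The polar decompositions of $M^j$ as a column and as a row give
\[
M^j=V^j\xi_{j-1}=\xi_jW^j,\qquad\sum_a(V_a^j)^*V_a^j=\sum_aW_a^j(W_a^j)^*=I.
\]
To obtain the identity operator here, we append a zero member to $M^j$ and let the corresponding members of $V^j$ and $W^j$ be the kernel projections of $\rho_{j-1}$ and $\rho_j$. Thus the columns $V^j$ and $(W^j)^*$ are isometries. The \emph{composite plan} is
\begin{equation}\label{eq:composite}
M=V^n\cdots V^{j+1}\,\xi_j\,W^j\cdots W^1,
\end{equation}
and it does not depend on $j\in\{0,\dots,n\}$. The choices $j=0$ and $j=n$ show that $M$ is a plan from $\rho_0$ to $\rho_n$. It belongs to the composition of the channels with Kraus operators $V^j$.

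The construction involves no observable. We may therefore estimate the cost of $M$ for one arbitrary observable $A$ on $\cH$ and sum over $\cA$ at the end.

\subsection{Orders up to two}

\begin{proposition}\label{prop:small}
For $0<p\le2$ we have $\cE_p(M)^{1/2}\le\sum_j\cE_p(M^j)^{1/2}$.
\end{proposition}

\begin{proof}
By induction we may take $n=2$, so that $M^1=\xi W$, $M^2=V\xi$ and $M=V\xi W$. Consider the contractions $u=e^{ihA}$, $x=\sum_bV_b^*uV_b$ and $y=\sum_aW_auW_a^*$, and write $\tilde z=\xi^{1/2}z\xi^{1/2}$. In the Hilbert--Schmidt inner product,
\[
\langle M,M(h)\rangle=\langle\tilde y,\tilde x\rangle,\qquad
\langle M^1,M^1(h)\rangle=\langle\tilde y,\tilde u\rangle,\qquad
\langle M^2,M^2(h)\rangle=\langle\tilde u,\tilde x\rangle.
\]
By H\"older's inequality, $\tilde x,\tilde y,\tilde u$ have norm at most $1$. Extend them to unit vectors by adding components in three new orthogonal directions. The mutual distances of these unit vectors are $\|\nabla_hM\|_2$, $\|\nabla_hM^1\|_2$ and $\|\nabla_hM^2\|_2$. Hence $\|\nabla_hM\|_2\le\|\nabla_hM^1\|_2+\|\nabla_hM^2\|_2$.

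The claim follows because $\cE_2(X)=\sup_{h>0}h^{-2}\|\nabla_hX\|_2^2$, while for $p<2$ the quantity $\cE_p(X)$ is a constant multiple of $\int_0^\infty\|\nabla_hX\|_2^2\,h^{-1-p}\dd h$.
\end{proof}

\subsection{Two steps and generic cost}

The following auxiliary estimate is a Hilbert--Schmidt version of the scalar theorem of \cite{BM,Oswald}.

\begin{lemma}\label{lem:abs}
Let $1\le q<3$ and $R>0$. Every self-adjoint Hilbert--Schmidt operator $T$ on $(\cK,H)$ satisfies
\begin{equation}\label{eq:tail}
\mu_{|T|}(\{|r|>R\})\lesssim(3-q)^{-2}\int_\R\min\{1,|r/R|^q\}\dd\mu_T(r).
\end{equation}
\end{lemma}

\begin{proof}
Rescaling $H$, we may take $R=10$. In Steps 1--3 we assume that $\dim\cK<\infty$ and that $\mu_T$ is supported in $[-1,1]$.

\emph{Step 1: cuts.} Let $\alpha=(q-1)/2\in[0,1)$ and $P_x=1_{(x,\infty)}(H)$. For $x$ outside the spectrum of $H=\sum_aaE_a$ define
\[
\Gamma_x=|H-x|^{\alpha/2}P_xTP_x^\perp|H-x|^{\alpha/2},\qquad w_x=|H-x|^{-\alpha}1_{[-1,1]}(H-x).
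\]
The support assumption gives $P_xTP_x^\perp=w_x^{1/2}\Gamma_xw_x^{1/2}$. Moreover, for every $u\in\R$,
\begin{gather}
\int_\R\|\Gamma_x\|_2^2\dd x=\sum_{a>b}\|E_aTE_b\|_2^2\int_b^a(a-x)^\alpha(x-b)^\alpha\dd x\le\cE_q(T),\label{eq:Gamma}\\
\int_{u+1}^{u+2}w_x\dd x\le\frac2{1-\alpha}P_u.\label{eq:w}
\end{gather}

\emph{Step 2: singular values of the resolvent.} For $z\in\R$ and real $y\ne0$ consider the contraction $G_y=y(T-iy)^{-1}P_z^\perp$. We claim that for $u\ge z$ and $j,k\ge1$,
\begin{equation}\label{eq:step}
s_{j+2k-2}(P_{u+3}G_y)^2\le\frac{4\,s_j(P_uG_y)^2}{(1-\alpha)|y|}\int_{u+1}^{u+2}s_k(\Gamma_x)\dd x.
\end{equation}
Put $\beta=s_{j+2k-2}(P_{u+3}G_y)$ and $\gamma=s_j(P_uG_y)$, and assume $\beta>0$. By the minimax principle there is a subspace $\cV$ of dimension $2k-1$ on which both $\|P_{u+3}G_yv\|\ge\beta\|v\|$ and $\|P_uG_yv\|\le\gamma\|v\|$.

Let $x\in(u+1,u+2)$ and $\psi=G_yv$. Then $P_xT\psi=iyP_x\psi$. Take the inner product with $\psi$ and pass to imaginary parts. As $P_xTP_x$ is self-adjoint, we get
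\[
|y|\,\|P_x\psi\|^2\le|\langle w_x^{1/2}\psi,\Gamma_xw_x^{1/2}\psi\rangle|.
\]
The operator $\Gamma_x$ has norm at most $s_k(\Gamma_x)$ on a subspace of codimension at most $k-1$, and $P_x\ge P_{u+3}$. So on a $k$-dimensional subspace of $\cV$, which depends on $x$,
\[
|y|\beta^2\|v\|^2\le s_k(\Gamma_x)\|w_x^{1/2}G_yv\|^2.
\]
Summing over an orthonormal basis of that subspace gives
\[
k|y|\beta^2\le s_k(\Gamma_x)\,\phi(x),\qquad\text{where }\phi(x)=\big\|w_x^{1/2}G_y|_\cV\big\|_2^2.
\]
Take square roots, integrate over $(u+1,u+2)$, and apply the Cauchy--Schwarz inequality. The result is $k|y|\beta^2\le\int s_k(\Gamma_x)\dd x\cdot\int\phi(x)\dd x$. By \eqref{eq:w}, the last integral is at most $2(2k-1)\gamma^2/(1-\alpha)$. This proves \eqref{eq:step}.

Now apply \eqref{eq:step} with $u=z,z+3,z+6$, starting from $s_1(P_zG_y)\le1$. We obtain
\begin{equation}\label{eq:sv}
s_{6k-5}(P_{z+9}G_y)\le\min\{1,(\nu_k/|y|)^{3/2}\},\qquad
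\nu_k=\frac4{1-\alpha}\Big(\int_z^{z+9}s_k(\Gamma_x)^2\dd x\Big)^{1/2}.
\end{equation}
The integral of this bound over $y\in\R$ is $6\nu_k$.

\emph{Step 3: the absolute value.} From $|T|=\frac1\pi\int_\R\big(I-y^2(T^2+y^2)^{-1}\big)\dd y$ and $P_{z+9}P_z^\perp=0$ we get
\[
Z_z:=P_{z+9}|T|P_z^\perp=\frac i{2\pi}\int_\R P_{z+9}(G_y+G_{-y})\dd y.
\]
Von Neumann's trace inequality and \eqref{eq:sv} give $\tr[Z_z^*Z_z]\le\frac6\pi\sum_ms_m(Z_z)\nu_{\lceil m/6\rceil}$. Therefore
\[
\|Z_z\|_2^2\lesssim\sum_k\nu_k^2\lesssim(3-q)^{-2}\int_z^{z+9}\|\Gamma_x\|_2^2\dd x.
\]
We have $\int_\R\|Z_z\|_2^2\dd z=\int(r-9)_+\dd\mu_{|T|}(r)$, and $\mu_{|T|}$ is symmetric. Together with \eqref{eq:Gamma} this yields
\[
\mu_{|T|}(\{|r|>10\})\lesssim(3-q)^{-2}\cE_q(T).
\]

\emph{Step 4: removing the assumptions.} For general $T$ in finite dimension, apply Step 3 to the self-adjoint operator $T_0=1_{[-1,1]}(\delta)T$. By \eqref{eq:AY},
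\[
\mu_{|T|}(\{|r|>10\})\le2\mu_{|T_0|}(\{|r|>10\})+2\mu_T(\{|r|>1\}),
\]
and \eqref{eq:tail} follows.

In infinite dimension, first replace $H$ by $H_\varepsilon=\varepsilon\lfloor H/\varepsilon\rfloor$, and choose finite rank projections $Q_m\uparrow I$ commuting with $H_\varepsilon$. The inequality passes from $Q_mTQ_m$ to $T$, by \eqref{eq:AY} and the continuity of $X\mapsto\mu_X$ in total variation. The generators $\delta$ belonging to $H_\varepsilon$ and $H$ commute and differ by at most $\varepsilon$. Hence the measures converge weakly as $\varepsilon\to0$. Since $\{|r|>R\}$ is open, \eqref{eq:tail} holds for $H$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $f$ satisfy condition \textup{(c)} of Theorem \ref{thm:generic}. Then every Hilbert--Schmidt operator $X:\cK'\to\cK$ satisfies
\begin{equation}\label{eq:absf}
\cE_f(|X|)+\cE_f(|X^*|)\lesssim\Lambda(3-q)^{-3}\cE_f(X).
\end{equation}
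For $n=2$, the composite plan satisfies
\[
\cE_f(M)\lesssim\Lambda(3-q)^{-3}\big(\cE_f(M^1)+\cE_f(M^2)\big).
\]
\end{proposition}

\begin{proof}
Let $T=\left[\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right]$, so that $|T|=|X^*|\oplus|X|$. Apply Lemma \ref{lem:abs} with the exponent $q'=(q+3)/2$, and integrate in $R$ against the Stieltjes measure $\mathrm{d}f(R)$. The left-hand side becomes $\cE_f(|T|)$. On the right-hand side we use
\[
\int_0^\infty\min\{1,(t/R)^{q'}\}\dd f(R)=q'\int_1^\infty f(\lambda t)\lambda^{-q'-1}\dd\lambda\le\frac{q'\Lambda}{q'-q}f(t).
\]
This proves \eqref{eq:absf}.

If $M^1=\xi W$ and $M^2=V\xi$, take
\[
X=\begin{bmatrix}V\xi\\W^*\xi\end{bmatrix},\qquad\text{so that}\qquad
|X^*|=\frac1{\sqrt2}\begin{bmatrix}V\xi V^*&V\xi W\\W^*\xi V^*&W^*\xi W\end{bmatrix}.
\]
Then $\cE_f(X)=\cE_f(M^1)+\cE_f(M^2)$ and $\cE_f(M)\le\cE_f(|X^*|)$.
\end{proof}

\subsection{Chains of arbitrary length}

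The central estimate of the paper is the following.

\begin{theorem}\label{thm:chain}
Let $2<p<3$, and let $t_1,\dots,t_n>0$ have sum $1$. For every observable $A$, the composite plan satisfies
\[
\cE_p(M)\lesssim\frac1{(p-2)(3-p)^3}\sum_{j=1}^nt_j^{1-p}\,\cE_p(M^j).
\]
\end{theorem}

We need two lemmas. The scalar model of the first is the bound $\|(\sqrt u)'\|_{L^4}^2\lesssim\|u''\|_{L^2}$ of \cite{LV}.

\begin{lemma}\label{lem:sqrt}
Every positive Hilbert--Schmidt operator $B$ on $(\cK,H)$ satisfies $\|\nabla_h\sqrt B\|_4\le4|h|\,\cE_4(B)^{1/4}$.
\end{lemma}

\begin{proof}
Assume first that $\dim\cK<\infty$ and $B$ is invertible. Write $\eta=\sqrt B$ and $X'=i[H,X]$, so that $\cE_4(B)=\|B''\|_2^2$. The map
\[
\cJ_B(X)=\int_0^\infty B^{1/2}e^{-uB}Xe^{-uB}B^{1/2}\dd u
\]
multiplies matrix entries in an eigenbasis of $B$ by $\sqrt{b_ib_j}/(b_i+b_j)$. It is positive. It has norm at most $1/2$ on every Schatten class, because $2\cJ_B$ is a unital channel.

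Let $L=L^*$ solve $LB+BL=B'$, and put $Q=LBL$ and $N=L'+L^2$. Then
\begin{equation}\label{eq:Bpp}
NB+BN=B''-2Q.
\end{equation}
Set $a=\|Q\|_2^2=\tr[L^2BL^2B]$ and $b=\tr[L^3BLB]$. The trace of the commutator $(L^2BLB)'$ vanishes. By the Leibniz rule it is the sum of
\begin{align*}
\tr[(L'L+LL')BLB]&=\tr[Q(NB+BN)]-2b=\tr[QB'']-2a-2b,\\
\tr[L^2BL'B]&=\tr[L^2BNB]-a,\\
\tr[L^2B'LB]+\tr[L^2BLB']&=2a+2b.
\end{align*}
Hence $a=\tr[QB'']+\tr[L^2BNB]$.

The positive operator $\widetilde Q=\eta L^2\eta$ has $\|\widetilde Q\|_2^2=a$, and \eqref{eq:Bpp} gives $\eta N\eta=\cJ_B(B''-2Q)\le\cJ_B(B'')$. Therefore
\[
a\le\tr[QB'']+\tr[\widetilde Q\,\cJ_B(B'')]\le\tfrac32\sqrt a\,\|B''\|_2.
\]
That is, $\|L\eta\|_4^2=\sqrt a\le\frac32\|B''\|_2$.

Comparing matrix entries in $\eta'\eta+\eta\eta'=L\eta^2+\eta^2L$ shows that $\eta'=(\mathrm{id}-2\cJ_\eta^2)(L\eta+\eta L)$. Thus $\|\eta'\|_4\le3\|L\eta\|_4\le4\|B''\|_2^{1/2}$, and integration from $0$ to $h$ proves the claim.

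A singular $B$ is the limit of $B+\varepsilon I$. In infinite dimension, use $H_\varepsilon$ and $Q_mBQ_m$ as in Step 4 of the proof of Lemma \ref{lem:abs}. The corresponding fourth moments are at most $\int(|r|+\varepsilon)^4\dd\mu_B$. The left-hand side converges by \eqref{eq:Ando} and the norm convergence $e^{ihH_\varepsilon}\to e^{ihH}$.
\end{proof}

For a finite measure $\mu$ on $\R$ and $\tau\in\R$ put
\[
\Omega(\mu,\tau)=\Big(\int_\R\min\{|\tau r|^2,|\tau r|^4\}\dd\mu(r)\Big)^{1/2}.
\]
The second lemma controls the increment of an isometry at scale $h$ by data at the larger scale $h/t$, with a gain of the factor $t$.

\begin{lemma}\label{lem:isom}
Let $V:\cK'\to\cK$ be an isometry, and let $\xi$ be a positive Hilbert--Schmidt operator on $\cK'$. Define
\begin{equation}\label{eq:B}
J=\frac1{\sqrt2}\begin{bmatrix}V\\I\end{bmatrix},\qquad
B=J\xi J^*=\frac12\begin{bmatrix}|(V\xi)^*|&V\xi\\(V\xi)^*&|V\xi|\end{bmatrix}.
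\end{equation}
Let $h\ne0$, $t>0$ and $\Omega=\Omega(\mu_B,h/t)$. Then every bounded operator $Y$ from a Hilbert space into $\cK'$ satisfies
\[
\|(\nabla_hV)\,\xi\,Y\|_2\le8t\,\Omega^{1/2}\,\|\xi^{1/2}Y\|_4+18t\,\Omega\,\|Y\|.
\]
\end{lemma}

\begin{proof}
Let $\tau=|h|/t$ and
\[
\widetilde B=(1+\tau^2\delta^2)^{-1}B=\frac1{2\tau}\int_\R e^{-|u|/\tau}B(u)\dd u\ge0.
\]
Both $u^2/(1+u^2)$ and $|u|^3/(1+u^2)$ are at most $\min\{|u|,u^2\}$. Hence
\[
\|B-\widetilde B\|_2=\tau^2\cE_4(\widetilde B)^{1/2}\le\Omega,\qquad\|\nabla_h(B-\widetilde B)\|_2\le t\,\Omega.
\]
Let $\eta$ and $\widetilde\eta$ be the square roots of $B$ and $\widetilde B$, and split $\nabla_h\eta=S+Z$ with $S=\nabla_h\widetilde\eta$. By Lemma \ref{lem:sqrt} and \eqref{eq:Ando},
\[
\|S\|_4\le4t\,\Omega^{1/2},\qquad\|\eta-\widetilde\eta\|_4\le\Omega^{1/2}.
\]
The identity $\nabla_hB=\eta(h)\nabla_h\eta+(\nabla_h\eta)\eta$ and its analogue for $\widetilde B$ give
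\[
\eta(h)Z+Z\eta=\nabla_h(B-\widetilde B)-\big(\eta(h)-\widetilde\eta(h)\big)S-S(\eta-\widetilde\eta).
\]
The right-hand side has Hilbert--Schmidt norm at most $9t\,\Omega$. Writing $Z$ in eigenbases of the positive operators $\eta(h)$ and $\eta$, we find
\[
\|Z\eta\|_2\le\|\eta(h)Z+Z\eta\|_2\le9t\,\Omega.
\]

The row $F=\sqrt2\,[\,I,\,-V(h)\,]$ satisfies $\|F\|\le2$, $FJ(h)=0$ and $FJ=-\nabla_hV$. Since $\eta=J\xi^{1/2}J^*$, we get $F(\nabla_h\eta)J=(\nabla_hV)\xi^{1/2}$. Using $J\xi^{1/2}=\eta J$, we arrive at
\[
(\nabla_hV)\xi Y=FSJ\,\xi^{1/2}Y+FZ\eta\,JY.
\]
H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
Form the operators \eqref{eq:B} for the two pairs $(V^j,\xi_{j-1})$ and $((W^j)^*,\xi_j)$, and let $\mu_j$ be the sum of their displacement measures. Their block structure and \eqref{eq:absf} give
\begin{equation}\label{eq:muj}
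\mu_{M^j}\le4\mu_j,\qquad\mu_{\xi_j}\le4\mu_j,\qquad\int|r|^p\dd\mu_j\lesssim(3-p)^{-3}\cE_p(M^j).
\end{equation}
Fix $h\ne0$ and set
\[
\Omega_j=\Omega(\mu_j,h/t_j),\qquad a_j=8t_j\Omega_j^{1/2},\qquad b_j=18t_j\Omega_j,\qquad a=\sum_ja_j,\qquad b=\sum_jb_j.
\]
These numbers are even in $h$, and $a\le2\sqrt b$ by Jensen's inequality.

\emph{Step 1: products of isometries.} Let $U^j=V^n\cdots V^{j+1}$ and $U^n=I$. Fix $1\le j<n$. The column $X=\nabla_hU^j$ has norm at most $2$, and telescoping gives
\[
X\xi_j=\sum_{i=j+1}^nU^i(h)\,(\nabla_hV^i)\,\xi_{i-1}\,W^{i-1}\cdots W^{j+1}.
\]
Let $Y$ be a bounded operator into $\cH$. Write $\widetilde W=W^{i-1}\cdots W^{j+1}$, which is $I$ for $i=j+1$, and let $Y_i$ be the row $(\widetilde W_cY)_c$. Then $Y_iY_i^*=\Psi(YY^*)$ for the unital completely positive map $\Psi=\sum_c\widetilde W_c(\cdot)\widetilde W_c^*$. Since $\xi_{i-1}\widetilde W$ is a plan from $\rho_j$ to $\rho_{i-1}$, we have $\tr[\rho_{i-1}\Psi(\cdot)]=\tr[\rho_j\,\cdot\,]$. Consequently $\|Y_i\|\le\|Y\|$, and \eqref{eq:KMS} gives $\|\xi_{i-1}^{1/2}Y_i\|_4\le\|\xi_j^{1/2}Y\|_4$.

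Applying Lemma \ref{lem:isom} to each term of the telescoping sum, we obtain
\[
\|X\xi_jY\|_2\le a\|\xi_j^{1/2}Y\|_4+b\|Y\|.
\]
Choose $Y=X^*$. For the finite number $g=\|\xi_j^{1/2}X^*\|_4$ this gives $g^2\le ag+2b$, whence $g\le4\sqrt b$. Lemma \ref{lem:isom} for the isometry $(W^j)^*$, again with $Y=X^*$, now yields
\begin{equation}\label{eq:cross}
\|(\nabla_hU^j)\,\xi_j\,(\nabla_hW^j)\|_2\le4a_j\sqrt b+2b_j.
\end{equation}

\emph{Step 2: the Leibniz formula.} For any three factors, direct expansion gives
\[
\Delta_h(U\xi W)=\Delta_h(U\xi)\,W+U\,\Delta_h(\xi W)-U(\Delta_h\xi)W+\sum_\pm(\nabla_{\pm h}U)\,\xi(\pm h)\,(\nabla_{\pm h}W).
\]
After applying $e^{\mp ih\delta}$, the last two terms become $(\nabla_{\mp h}U)\xi(\nabla_{\mp h}W)$. We use the formula with $U^j,\xi_j,W^j$, for which $U^j\xi_jW^j=U^{j-1}\xi_{j-1}$. By \eqref{eq:cross},
\[
\|\Delta_h(U^{j-1}\xi_{j-1})\|_2\le\|\Delta_h(U^j\xi_j)\|_2+\|\Delta_hM^j\|_2+\|\Delta_h\xi_j\|_2+8a_j\sqrt b+4b_j.
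\]
We have $2-2\cos u\le2\min\{|u|,u^2\}$ and $t_j\le1$. So \eqref{eq:muj} shows that $\|\Delta_hM^j\|_2$ and $\|\Delta_h\xi_j\|_2$ are both at most $4\Omega(\mu_j,h)\le4t_j\Omega_j$. Sum over $1\le j<n$, using $U^0\xi_0=M$ and $U^{n-1}\xi_{n-1}=M^n$. This gives
\[
\|\Delta_hM\|_2\le b+8a\sqrt b+4b\le21b.
\]
By Jensen's inequality,
\begin{equation}\label{eq:second}
\|\Delta_hM\|_2^2\lesssim\sum_jt_j\,\Omega(\mu_j,h/t_j)^2.
\end{equation}

\emph{Step 3: integration.} Integrate \eqref{eq:second} over $h>0$ against $h^{-1-p}\dd h$. By Tonelli's theorem,
\[
\cE_p(M)\int_0^\infty\frac{(2-2\cos u)^2}{u^{1+p}}\dd u\lesssim\Big(\frac1{4-p}+\frac1{p-2}\Big)\sum_jt_j^{1-p}\int|r|^p\dd\mu_j.
\]
The integral on the left is bounded below uniformly for $2<p<3$. The theorem follows from \eqref{eq:muj}.
\end{proof}

\section{Examples of sharpness and applications}\label{sec:examples}

Lower bounds must apply to all couplings, not only to composite ones. We reduce the set of competitors by adding observables which are expensive to change.

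\begin{lemma}\label{lem:penalty}
Let $\dim\cH<\infty$, let $A$ be an observable, and let $\cB$ be a finite collection of observables. Let $\cA_\ell$ consist of $A$ and $\ell$ copies of $\cB$. Call a plan \emph{admissible} if its members commute with $\cB$. If there is an admissible plan from $\rho$ to $\omega$, then for every cost profile $f$,
\[
\lim_{\ell\to\infty}\cW_{\cA_\ell,f}(\rho,\omega)=\cW^0(\rho,\omega):=\inf\{\cE_f^A(M):M\text{ is an admissible plan from $\rho$ to $\omega$}\}.
\]
\end{lemma}

\begin{proof}
A plan is admissible exactly when its coupling satisfies $\tr[\Pi\,C_{\cB,f}]=0$. So the non-decreasing sequence $\cW_{\cA_\ell,f}$ is bounded by $\cW^0$, and optimal couplings satisfy $\tr[\Pi_\ell C_{\cB,f}]\le\cW^0/\ell$. Any limit point of $(\Pi_\ell)$ therefore comes from an admissible plan, whose cost is at most $\lim_\ell\cW_{\cA_\ell,f}$.
\end{proof}

For $f(t)=t^p$ one may multiply the members of $\cB$ by $\ell^{1/p}$ instead of repeating them.

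\subsection{Examples built from a quantum bit}

\begin{proposition}\label{prop:qubit}
Let $n\ge2$. Then $\kappa_p(n)\ge n^{2/p-1}$ for all $p\ge1$, and $\kappa_p(n)>1$ for $2<p<3$.
\end{proposition}

\begin{proof}
Let $\vec\sigma=(\sigma_x,\sigma_y,\sigma_z)$ be the Pauli matrices. Given $m_j\in\R$ and non-zero $u_j\in\R^3$, define on $\C^{n+1}\otimes\C^2$
\[
\rho_j=|j\rangle\langle j|\otimes\tfrac12I,\qquad
A=\sum_{j=0}^n|j\rangle\langle j|\otimes(m_jI+u_j\cdot\vec\sigma),\qquad
\cB=(I\otimes\sigma_x,I\otimes\sigma_z).
\]
The states commute with all these observables, so their self-distances vanish. The members of an admissible plan from $\rho_i$ to $\rho_j$ are multiples of $|j\rangle\langle i|\otimes I$. Hence
\[
\cW^0(\rho_i,\rho_j)=\mathbb E\,|m_j-m_i+\zeta|^p,
\]
where $\zeta$ is a symmetric random variable. If $\vartheta$ is the angle between $u_i$ and $u_j$, then $\zeta^2=(|u_i|\mp|u_j|)^2$ with probabilities $(1\pm\cos\vartheta)/2$. In particular,
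\[
\mathbb E\zeta^2=|u_i-u_j|^2,\qquad\mathbb E\zeta^4=|u_i-u_j|^4+4|u_i\times u_j|^2.
\]

First take $m_j=0$ and $u_j=(\sin j\theta,0,\cos j\theta)$. This is the familiar configuration violating Bell's inequality \cite{Bell}. Then $\cW^0(\rho_i,\rho_j)=2^p\sin^2((j-i)\theta/2)$. Lemma \ref{lem:penalty} and the limit $\theta\to0$ give $n^{2/p}\le n\,\kappa_p(n)$.

Next take $n=2$, $m_j=j$ and $u_j=\varepsilon(j-1,0,1)$. The binomial series gives
\begin{align*}
\cW^0(\rho_0,\rho_1)=\cW^0(\rho_1,\rho_2)&=1+\tbinom p2\varepsilon^2+5\tbinom p4\varepsilon^4+O(\varepsilon^6),\\
2^{-p}\,\cW^0(\rho_0,\rho_2)&=1+\tbinom p2\varepsilon^2+2\tbinom p4\varepsilon^4+O(\varepsilon^6).
\end{align*}
For $2<p<3$ we have $\binom p4<0$, so $\kappa_p(2)>1$. Longer chains are obtained by repeating a state.
\end{proof}

The second example depends on the sign of the fourth derivative of the cost. The same sign governs a related trace inequality of Kumar and Meka \cite[Theorem 9]{KM}.

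\subsection{The cubic obstruction for commuting states}

\begin{proposition}\label{prop:nec}
In Theorem \ref{thm:generic}, \textup{(b)} implies \textup{(c)}.
\end{proposition}

\begin{proof}
The eigenstates of the observable $\mathrm{diag}(0,t,2t)$ show that $f(2t)\le2\kappa f(t)$. Below, $c_1,c_2,\dots$ are positive constants depending only on $\kappa$.

\emph{Step 1: the observables.} Fix $s>0$ and an integer $R\ge1$. Let $N=4R$ and $\cH=\ell^2(\Z_N)\otimes\C^2$. Let $\phi_l$ be the Fourier basis of $\ell^2(\Z_N)$, with coordinates $N^{-1/2}e^{2\pi ilm/N}$, and write $|l|_N=\mathrm{dist}(l,N\Z)$. Put
\[
A=s\sum_{l\in\Z_N}|l|_N\,|\phi_l\rangle\langle\phi_l|\otimes I,\qquad B=\sum_{m=0}^{N-1}m\,|m\rangle\langle m|\otimes I,\qquad\cB=(B).
\]
An operator commuting with $B$ is a function on $\Z_N$ with values in the $2\times2$ matrices. Write it as $X[m]=\sum_{r\in\Z_N}\widehat X_re^{2\pi irm/N}$. Then
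\[
\cE_f^A(X)=\sum_{r\in\Z_N}w_r\|\widehat X_r\|_2^2,\qquad
w_r=\sum_{l\in\Z_N}f\big(s\,\big||l+r|_N-|l|_N\big|\big).
\]
Here $w_0=0$ and $w_{-r}=w_r$. For $1\le r\le N/2$ and $0\le l\le N/8$ we have $|l+r|_N-|l|_N=\min\{r,N-r-2l\}\ge r/2$. The doubling property of $f$ therefore gives
\begin{equation}\label{eq:wr}
c_1Nf(sr)\le w_r\le Nf(sr)\qquad(1\le r\le2R).
\end{equation}

\emph{Step 2: the states.} Define
\[
S=S(R)=\sum_{r=1}^R\frac{r^2}{f(sr)},\qquad g[m]=\sum_{r=1}^R\frac r{f(sr)}\sin\frac{2\pi rm}N,\qquad\beta=g[1].
\]
Then $g[0]=0$, $g[-1]=-\beta$ and $\beta\ge S/R$. By \eqref{eq:wr}, $\sum_rw_r|\widehat g_r|^2\le NS/2$. Consider the diagonal operators
\[
\rho=\begin{bmatrix}g^2&0\\0&\beta^2\end{bmatrix},\qquad
\sigma=\begin{bmatrix}g^2+\beta^2&0\\0&0\end{bmatrix},\qquad
\omega=\frac12\begin{bmatrix}(g+\beta)^2&0\\0&(g-\beta)^2\end{bmatrix}.
\]
They have the same trace. Condition (b) is homogeneous, so we omit their common normalization.

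Let $E_{ij}$ be the matrix units and $g_\pm=(g\pm\beta)/\sqrt2$. The following plans are admissible:
\begin{gather*}
\rho\to\sigma:\ (gE_{11},\ \beta E_{12}),\qquad\qquad\sigma\to\omega:\ (g_+E_{11},\ g_-E_{21}),\\
\rho\to\rho:\ (gE_{11},\ \beta E_{22}),\qquad\sigma\to\sigma:\ (gE_{11},\ \beta E_{11}),\qquad\omega\to\omega:\ (g_+E_{11},\ g_-E_{22}).
\end{gather*}
Since $w_0=0$, each of them has cost $\sum_rw_r|\widehat g_r|^2$. Condition (b) and Lemma \ref{lem:penalty} imply
\begin{equation}\label{eq:upper}
\cW^0(\rho,\omega)\le\tfrac52\kappa NS.
\end{equation}
The lemma applies to the pair $\rho,\omega$, because the product couplings in the individual fibres give an admissible plan.

\emph{Step 3: the direct transport is expensive.} Let $M$ be any admissible plan from $\rho$ to $\omega$. Let $v_{ij}[m]\in\ell^2$ be the vector formed by the $(i,j)$ entries of the matrices $M_a[m]$. The marginal conditions give
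\[
\|v_{11}\|^2+\|v_{21}\|^2=g^2,\qquad\|v_{11}\|^2\le g_+^2,\qquad\|v_{21}\|^2\le g_-^2.
\]
So $v=v_{11}$ satisfies $v[0]=0$, $v[-1]=0$ and $\|v[1]\|=\beta$. By the Cauchy--Schwarz inequality,
\[
\beta^2=\big\|v[1]-2v[0]+v[-1]\big\|^2=\Big\|\sum_{r\ne0}4\sin^2\Big(\frac{\pi r}N\Big)\widehat v_r\Big\|^2\le\cE_f^A(M)\sum_{r\ne0}\frac{16\sin^4(\pi r/N)}{w_r}.
\]
Take the infimum over $M$, and use $\beta\ge S/R$, \eqref{eq:wr} and \eqref{eq:upper}. We find
\begin{equation}\label{eq:necessary}
\sum_{r=1}^R\frac{r^2}{f(sr)}\le\frac{c_2}{R^2}\sum_{r=1}^{2R}\frac{r^4}{f(sr)}.
\end{equation}
For $f(t)=t^3$ and $s=1$ this is already impossible: the left-hand side grows like $\log R$, while the right-hand side is bounded.

\emph{Step 4: the growth condition.} Choose $\theta\in(0,1)$ with $c_2\theta^2\le1/2$. The terms with $r\le\theta R$ contribute at most $S/2$ to the right-hand side of \eqref{eq:necessary}. The others contribute at most $32c_2R^3/f(\theta sR)$. By doubling,
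\[
S(R)\le c_3\frac{R^3}{f(sR)}=c_3R\,\big(S(R)-S(R-1)\big)\qquad(R\ge1),
\]
where $S(0)=0$ and we may assume $c_3\ge1$. With $\gamma=1/c_3$ this gives $S(R-1)\le e^{-\gamma/R}S(R)$. Iterating,
\[
\frac1{f(s)}=S(1)\le\Big(\frac2R\Big)^\gamma S(R)\le2c_3\frac{R^{3-\gamma}}{f(sR)}.
\]
This is (c) with $q=3-\gamma$ for integers $\lambda=R$. Monotonicity of $f$ extends it to all $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
The implication (a)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(c) is Proposition \ref{prop:nec}. For (c)$\Rightarrow$(a), sum the second estimate of Proposition \ref{prop:two} over $A\in\cA$ and minimize over the two plans.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bounds we may assume that the distances on the right of \eqref{eq:kappa} are finite. Take numbers $d_j>D_{\cA,p}(\rho_{j-1},\rho_j)$ and plans $M^j$ of total cost at most $d_j^p$.

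If $p\le2$, then Proposition \ref{prop:small}, Minkowski's inequality for the sum over $\cA$, and H\"older's inequality give
\[
D_{\cA,p}(\rho_0,\rho_n)\le\Big(\sum_jd_j^{p/2}\Big)^{2/p}\le n^{2/p-1}\sum_jd_j.
\]
If $2<p<3$, sum Theorem \ref{thm:chain} over $\cA$ with $t_j=d_j/\sum_id_i$. For this choice $\sum_jt_j^{1-p}d_j^p=(\sum_jd_j)^p$, which gives the upper bound in (ii).

The lower bounds in (i) and (ii) are Proposition \ref{prop:qubit}. Finally, if $\kappa_p(n)<\infty$, then the chain $\rho,\sigma,\dots,\sigma,\omega$ shows that $f(t)=t^p$ satisfies condition (b) of Theorem \ref{thm:generic}. Hence $p<3$.
\end{proof}

By the remark after Lemma \ref{lem:penalty}, two observables suffice for the failure at $p\ge3$.

\subsection{The non-linear problem and its linear relaxation}

For a classical cost $c$ on $\R^K\times\R^K$, the problem of \cite{BPTV-p,BPTV-dual} is to minimize $\tr[\Pi^{\otimes K}C_c^{(\cA)}]$ over $\Pi\in\cC(\rho,\omega)$. This is the expected value of $c(x,y)$ when $(y_k,x_k)$ is the outcome of measuring $A_k$ and $A_k^T$ on the $k$th copy of $\Pi$. The threshold is the same for this non-linear problem.

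\begin{corollary}
Let $c(x,y)=\|x-y\|^p$ for a norm on $\R^K$, and let $D_c$ be the $p$th root of the optimal value. If $2\le p<3$, then $D_c$ satisfies \eqref{eq:kappa} with a constant depending only on $p$ and the norm. For the Euclidean norm the constant depends only on $p$. If $p\ge3$ and $K\ge2$, then no such constant exists, even for $n=2$.
\end{corollary}

\begin{proof}
For the Euclidean norm, $\|x\|^p$ is a constant multiple of the average of $|\langle\theta,x\rangle|^p$ over unit vectors $\theta$. So $\tr[\Pi^{\otimes K}C_c^{(\cA)}]$ is the same multiple of the average of $\cE_p^{A_\theta}(M^{\otimes K})$. Here $A_\theta=\sum_k\theta_kA_k^{(k)}$, where $A_k^{(k)}$ acts on the $k$th factor of $\cH^{\otimes K}$.

By \eqref{eq:composite}, the tensor power of a composite plan is the composite of the tensor powers. Apply Proposition \ref{prop:small} or Theorem \ref{thm:chain} to each $A_\theta$, and conclude as in the proof of Theorem \ref{thm:main}, with the average over $\theta$ in place of the sum over $\cA$.

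The remaining claims follow from the equivalence of norms on $\R^K$. For $p\ge3$ we compare with the $\ell_p$ norm and use the example with two observables, padded with zero observables.
\end{proof}

The linear relaxation of \cite{BPTV-dual} replaces $\Pi^{\otimes K}$ by an arbitrary state with the same one-body marginals. For $c(x,y)=\sum_k|x_k-y_k|^p$ this amounts to choosing a separate coupling for each observable \cite[Section 2]{BPTV-dual}. The $p$th root of its optimal value is therefore
\[
D^{\mathrm{lin}}_{\cA,p}=\Big(\sum_{k=1}^KD_{(A_k),p}^p\Big)^{1/p}.
\]
It is shown in \cite{BPTV-dual} that this can be strictly smaller than $D_{\cA,p}$. The two quantities also have different metric properties.

\begin{proposition}\label{prop:lin}
For every $p\ge1$, the function $D^{\mathrm{lin}}_{\cA,p}$ satisfies the triangle inequality.
\end{proposition}

\begin{proof}
By Minkowski's inequality it suffices to treat one observable $A$. Let $\Pi\in\cC(\rho,\sigma)$, $\Pi'\in\cC(\sigma,\omega)$ and $\varepsilon>0$. For $i\in\Z$ put $E_i=1_{[i\varepsilon,(i+1)\varepsilon)}(A)$ and $\pi_i=\tr[\sigma E_i]$. When $\pi_i>0$, define states $\rho_i$ and $\omega_i$ by
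\[
\pi_i\rho_i^T=\tr_\cH[(E_i\otimes I^T)\Pi],\qquad\pi_i\omega_i=\tr_{\cH^*}[(I\otimes E_i^T)\Pi'].
\]
Then $\sum_i\pi_i\,\omega_i\otimes\rho_i^T\in\cC(\rho,\omega)$.

Draw $i$ with probability $\pi_i$, and set $y=i\varepsilon$. Let $x$ and $z$ be the outcomes of measuring $A$ independently in $\rho_i$ and $\omega_i$. The cost of the new coupling is $\mathbb E|x-z|^p$. The pairs $(x,y)$ and $(y,z)$ are distributed as the outcomes for $\Pi$ and $\Pi'$, with the outcome belonging to $\sigma$ rounded down to $\varepsilon\Z$. Apply Minkowski's inequality to $x-z=(x-y)+(y-z)$, let $\varepsilon\to0$, and minimize over $\Pi$ and $\Pi'$.
\end{proof}

In particular, one observable never violates the triangle inequality, so the two observables in the cubic example are the fewest possible.

\end{document}
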